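# The Price of Imbalance in Empirical Bayes Estimation for the Two-Way Additive Layout

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider estimation of the cell means of a Gaussian additive $r\times c$ layout with known variance, where $n=c\le r\le n^2$ and all cell counts lie between $1$ and $\nu$. The benchmark is the smallest risk among the Bayes rules arising from exchangeable normal priors on the row and column effects. For the least favorable design, the minimax regret over all estimators is shown to be of exact order

$$\frac{\sigma^2}{rc}\,\log\Big(e+\min\Big\{n,\ \frac{\log\nu}{\log(2+\sqrt n/\nu)}\Big\}\Big).$$

The logarithmic factor is bounded when $\nu\le n^{1/2-\delta}$ for a fixed $\delta>0$. It grows like $\log\log\nu$ from $\nu=\sqrt n$ onward, and saturates at $\log n$. The rate is attained by an estimator whose risk never exceeds that of weighted least squares.

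## 1. Introduction

The James–Stein estimator is minimax, and its total risk exceeds that of the best linear shrinkage rule by no more than the cost of estimating a few parameters. Both properties carry over to a balanced two-way additive layout, which separates into one-way problems. With unequal cell counts, the Bayes rules of Lindley and Smith (1972) couple the two factors and their matrices need not commute. It is then unclear how much of either property survives.

Weinstein (2015, Chapter 2), extending Xie, Kou and Brown (2012), tunes these rules by minimizing Stein's unbiased risk estimate (SURE). His Theorem 2.5.4 states that the average risk per cell approaches that of an oracle, provided that the cell means have bounded mean square and the ratio $\nu$ of the extreme counts is $o(rc)$. Brown, Mukherjee and Weinstein (2018) prove a version under a stronger condition on the design, and Cheng, Ho and Schorfheide (2025) treat sparsely matched data.

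These are convergence statements. In a complete table, least squares already has risk at most $\sigma^2(r+c-1)/(rc)\to0$, so a rate is needed to tell procedures apart. Weinstein also regards exact minimaxity as an obstacle to oracle performance in unbalanced layouts, and does not claim it for his two-way estimator.

Rates are available in neighboring problems. Kneip (1994) analyzed selection among ordered linear smoothers. Bellec and Yang (2019) showed that $Q$-aggregation matches the best ordered smoother within $O(\sigma^2)$ in total prediction risk. The two-way family is not ordered, however, and the loss on cell means is not the prediction loss. For $M$ general affine rules of bounded norm, the optimal remainder is $\sigma^2\log M$ (Bellec, 2018; see also Dalalyan and Salmon, 2012, and Dai et al., 2014). This does not determine the cost of a particular continuous family, and none of these inequalities guarantees that least squares is never better. In the other direction, Berger (1982) and Tan (2015) give exactly minimax heteroscedastic estimators with good Bayes risk for one normal prior or a one-parameter class of them.

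We determine the optimal regret, up to absolute constants, for every $\nu$ and all tables with $c\le r\le c^2$. The lower bound comes from an explicit design and applies to all estimators, whether or not they plug hyperparameters into a Bayes rule. It reveals a transition at $\nu=\sqrt c$. The matching upper bound places no restriction on the cell means, and it is attained by an exactly minimax estimator. Requiring minimaxity therefore does not change the worst-case order of the regret.

Section 2 sets up the model, and Section 3 gives the lower bound. The estimator is defined in Section 4 and its risk properties are stated in Section 5. Section 6 treats empty cells. Proofs are in the Appendix.

## 2. Model Setup and Bayes Estimates

We observe independent cell averages

$$y_{ij}\sim N(\eta_{ij},\sigma^2/K_{ij}),\qquad \eta_{ij}=\mu+\alpha_i+\beta_j,\qquad i\le r,\ j\le c,$$

where $\sigma^2$ is known and $\eta$ is nonrandom. Throughout we assume

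$$2\le n=c\le r\le n^2. \tag{2.1}$$

Let $\mathcal A$ be the space of additive tables with the Euclidean norm. For $\nu\ge1$, let $\mathcal K(\nu)$ be the set of designs with integer counts $1\le K_{ij}\le\nu$. The risk is $R(\eta,\widehat\eta)=\mathbb E\|\widehat\eta-\eta\|^2/(rc)$.

Write $\widehat\eta^{\mu,\lambda_a,\lambda_b}$ for the posterior mean under independent $\alpha_i\sim N(0,\sigma^2\lambda_a^2)$ and $\beta_j\sim N(0,\sigma^2\lambda_b^2)$. Define

$$R^*(\eta)=\inf_{\mu\in\mathbb R,\ \lambda_a,\lambda_b\ge0}R(\eta,\widehat\eta^{\mu,\lambda_a,\lambda_b}),\qquad 
\operatorname{Reg}_K(\widehat\eta)=\sup_{\eta\in\mathcal A}\{R(\eta,\widehat\eta)-R^*(\eta)\}.$$

Our rate is expressed through

$$\omega=\frac{\sqrt n}{\nu},\qquad \Lambda=\frac{\log\nu}{\log(2+\omega)},\qquad \Phi=\Phi(n,\nu)=\log(e+\min\{n,\Lambda\}).$$

The letters $C$ and $\kappa$ denote positive absolute constants that may change between occurrences. In constructions and proofs we take $\sigma=1$.

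The weighted least squares estimator $X$ is sufficient. It satisfies $X=\eta+\xi$ with $\xi\sim N(0,\Sigma)$ on $\mathcal A$, where

$$\Sigma=J^{-1},\qquad \langle x,Jx\rangle=\sum_{i,j}K_{ij}x_{ij}^2,\qquad I\preceq J\preceq\nu I. \tag{2.2}$$

Let $\Pi_0,\Pi_1,\Pi_2$ be the orthogonal projections onto constants, row contrasts and column contrasts. Let $e_0$ be a constant table of norm one. For $\lambda_a,\lambda_b>0$,

$$\widehat\eta^{\mu,\lambda_a,\lambda_b}=(J+p_0\Pi_0+p_1\Pi_1+p_2\Pi_2)^{-1}(JX+p_0\mu\mathbf 1), \tag{2.3}$$

where $p_1=1/(c\lambda_a^2)$, $p_2=1/(r\lambda_b^2)$ and $p_0=1/(c\lambda_a^2+r\lambda_b^2)$.

## 3. A Least Favorable Design

Fix an integer $M\ge16$ and positive integers $k_1<\dots<k_M$. Put

$$B=\max_l\prod_{l'\ne l}\frac{k_l+k_{l'}}{|k_l-k_{l'}|},\qquad \zeta=1-\frac{k_1}{k_M},$$

and suppose that

$$M^8B^4\le k_1\le n,\qquad M^5\zeta^2n\le k_1^2. \tag{3.1}$$

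Choose disjoint blocks $\mathsf R_j^\pm$, $j\le M$, of $a=\lfloor r/(2M)\rfloor$ rows each. Choose disjoint blocks $\mathsf C_{jl}^\pm$, $j,l\le M$, of $w=\lceil M^2n/k_1\rceil$ columns each. They fit because $2M^2w\le4M^4n/k_1\le n$. Set

$$K=1+k_l\ \text{ on }\ \mathsf R_j^+\times\mathsf C_{jl}^+\ \text{ and }\ \mathsf R_j^-\times\mathsf C_{jl}^-,\qquad K=1\ \text{ elsewhere}. \tag{3.2}$$

**Lemma 3.1.** *Under (2.1) and (3.1), every estimator in the design (3.2) satisfies*

$$\operatorname{Reg}_K(\widehat\eta)\ge\frac{\sigma^2}{rc}\Big(\frac18\log M-280\Big).$$

In this design each row block is tied by heavily replicated cells to a few columns. Shrinking those columns moves the whole block, by an amount that is a rational function of $\lambda_b^2$. We choose the column effects so that these functions interpolate a prescribed pattern. Each of $M$ values of $\lambda_b$ then recovers a different signal, which the data cannot reliably identify.

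The first condition in (3.1) keeps the interpolation cheap. The second ensures that changing $\lambda_b$ does little harm to the other column contrasts, and it is the source of the threshold $\sqrt n$. A suitable choice of the counts gives the following.

**Theorem 3.2.** *Under (2.1), for every $\nu\ge1$ there is a design $K\in\mathcal K(\nu)$ in which every estimator satisfies*

$$\operatorname{Reg}_K(\widehat\eta)\ge\kappa\,\sigma^2\Phi(n,\nu)/(rc).$$

The oracle used for Lemma 3.1 varies a single Tikhonov parameter. Hence the constant regret of Bellec and Yang (2019) does not extend from prediction loss to unweighted loss, even for one-parameter families.

## 4. An Aggregated Shrinkage Estimator

We write estimators as $X-g(X)$. Put $A=J-I$. For $u=(d_1,d_2,m)\in(0,1]^2\times\mathbb R$, let $D=\Pi_0+d_1\Pi_1+d_2\Pi_2$ and

$$g_u(x)=(I+DA)^{-1}\{(I-D)x-me_0\},\qquad Y_u(x)=x+Ag_u(x). \tag{4.1}$$

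We call these the *basic* rules. They reproduce (2.3) up to a rank-one term. The index $o=(1,1,0)$ has $g_o=0$ and gives least squares.

Call the imbalance *mild* if $n\ge n_0$ and $\omega\ge16\log^2n$, where $n_0$ is a large absolute constant. In the mild case only, add for each basic $u$ the two *auxiliary* rules

$$g_u+\nu^{-2}J\Pi_iY_u,\qquad i=1,2. \tag{4.2}$$

The proof shows that a basic rule either has a neighborhood of low complexity or is substantially improved by one of these. Set $\pi_v=0$ for basic $v$ and $\pi_v=\omega$ for auxiliary $v$.

The number $T_v=\mathbb E\langle\xi,g_v(X)\rangle$ depends on neither $\eta$ nor $m$. The SURE estimate of the improvement of rule $v$ over $X$ is $2T_v-\|g_v\|^2$. Let $\widehat g(x)$ be the minimizer, and $V(x)$ the minimum, of

$$\psi_x(y)=\sup_v\Big\{2T_v-\pi_v-\|g_v(x)\|^2+\tfrac12\|y-g_v(x)\|^2\Big\},\qquad y\in\mathcal A. \tag{4.3}$$

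This is a dual form of $Q$-aggregation (Dai et al., 2014; Bellec, 2018). The function $\psi_x(y)-\|y\|^2/2$ is finite and convex, so the minimizer is unique. It is measurable because the supremum can be restricted to a countable set. It is also bounded, since

$$\tfrac12\|\widehat g\|^2\le V\le2\sup_vT_v<\infty. \tag{4.4}$$

To obtain exact minimaxity, we replace $\widehat g$ by smoothed dilations of itself wherever the evidence for shrinkage is weak.

**Definition 4.1.** Let $t=C_*\Phi$, where $C_*$ is a sufficiently large absolute constant. If every basic rule has $T_u<t$, set $\widehat\eta^*=X$. Otherwise define

$$\rho(x)=\inf\big\{\|g_u(x)\|/\sqrt{T_u}:\ u\text{ basic},\ T_u\ge t\big\}.$$

Let $\vartheta$ be the piecewise linear function that vanishes on $[0,1.5]$ and has $\vartheta(1.7)=1$ and $\vartheta(2^j)=j$ for $j\ge2$. Put

$$\chi_j=\cos\Big(\frac\pi2\min\{|\vartheta(\rho)-j|,1\}\Big),\qquad \widetilde g(x)=\mathbb E\,\widehat g(x+\xi),\qquad \widetilde g_j(x)=2^{-j-4}\widetilde g(2^{-j-3}x).$$

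Then $\sum_{j\ge0}\chi_j^2=1$. The estimator is $\widehat\eta^*=X-g^*(X)$, where

$$g^*=\chi_0^2\,\widehat g+\sum_{j\ge1}\chi_j^2\,\widetilde g_j .$$

## 5. Risk Properties of the Estimator

**Theorem 5.1.** *Under (2.1), for every $K\in\mathcal K(\nu)$:*

*(a) $R(\eta,\widehat\eta^*)\le R(\eta,X)$ for all $\eta\in\mathcal A$, so $\widehat\eta^*$ is minimax.*

*(b) $\operatorname{Reg}_K(\widehat\eta^*)\le C\sigma^2\Phi(n,\nu)/(rc)$.*

Theorems 3.2 and 5.1 together give the exact order.

**Corollary 5.2.** *Uniformly over $\nu\ge1$ and tables satisfying (2.1),*

$$\sup_{K\in\mathcal K(\nu)}\ \inf_{\widehat\eta}\ \operatorname{Reg}_K(\widehat\eta)\asymp\frac{\sigma^2}{rc}\,\Phi(n,\nu).$$

*The same holds when the infimum is restricted to minimax estimators.*

For large $n$ the regimes are as follows.

| Imbalance | Regret in units of $\sigma^2/(rc)$ |
|---|---|
| $\nu\le n^{1/2-\delta}$, with $\delta>0$ fixed | $\asymp1$ (constants depend on $\delta$) |
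| $\sqrt n\le\nu\le e^n$ | $\asymp\log\log\nu$ |
| $\nu\ge e^n$ | $\asymp\log n$ |

In particular, as $n\to\infty$, the worst-case regret is $O(\sigma^2/(rc))$ if and only if $\limsup\log\nu/\log n<1/2$.

## 6. The Case of Missing Values

The proof of Theorem 5.1 uses the design only through (2.2). Suppose that some cells are empty but all $rc$ means are estimable. Let $K_{\min}$ and $K_{\max}$ be the extreme nonzero counts. Following Brown et al. (2018), write

$$\lambda_1(Q)=\max_{0\ne x\in\mathcal A}\ \|x\|^2\Big/\sum_{K_{ij}>0}x_{ij}^2 .$$

Multiplying $K$ and $\sigma^2$ by $\lambda_1(Q)/K_{\min}$ changes neither the model nor the family of Bayes rules, and it restores (2.2). This gives the following.

**Corollary 6.1.** *Under (2.1), in every connected design there is a minimax estimator with regret at most*

$$C\,\frac{\sigma^2\lambda_1(Q)}{K_{\min}\,rc}\ \Phi\big(n,\ \lambda_1(Q)K_{\max}/K_{\min}\big).$$

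The design assumption of Brown et al. (2018) implies $\lambda_1(Q)K_{\max}/K_{\min}=o((rc)^{1/8})=o(n^{3/8})$. Under that assumption the factor $\Phi$ is bounded.

## 7. Concluding Remarks

Our benchmark chooses its hyperparameters to minimize risk. Weinstein (2015) states his two-way theorems for the stronger oracle that minimizes the realized loss. Theorem 3.2 applies to that oracle as well, but we do not claim Theorem 5.1(b) for it.

The constants have not been optimized, and we give no efficient algorithm for $\widehat\eta^*$. The exact order for very elongated tables, and for three or more factors, is not settled here.

## Appendix

### A.1. Proofs for Section 3

**Proof of Lemma 3.1.** Put $h_l=k_la/r$, $q_l=h_l-1$ and $\phi=\{wr/(an)\}^{1/2}$. Since $a/r\ge1/(4M)$ and $M^2n/k_1\le w\le2M^2n/k_1$,

$$h_1\ge\frac{k_1}{4M}\ge2,\qquad \phi^2\le\frac{8M^3}{k_1}\le1,\qquad \phi^2h_1\ge M^2. \tag{A.1}$$

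Letting $\lambda_a\to\infty$ in (2.3) shows that $R^*$ is at most the risk of each rule

$$\widehat\eta^{(i)}=(J+q_i\Pi_2)^{-1}JX,\qquad i\le M.$$

All risks in this proof are multiplied by $rc$.

Treat the unused rows as one further block, and likewise the unused columns. Then $\mathcal A=\mathcal B\oplus\mathcal R\oplus\mathcal C$ orthogonally. Here $\mathcal B$ consists of the tables whose effects are constant on blocks, and $\mathcal R$ and $\mathcal C$ consist of the within-block row and column contrasts. Because $K$ is constant on products of blocks, all three spaces are invariant under $J$ as well as $\Pi_2$.

We place independent priors on the three components, so that Bayes risks add. The prior on $\mathcal B$ is uniform on points $\eta^{(1)},\dots,\eta^{(M)}$, and the oracle uses $\widehat\eta^{(i)}$ when $\eta^{(i)}$ is drawn. The regret is at least the Bayes risk minus the average risk of this oracle.

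*The points $\eta^{(i)}$.* Let $f_j$ be the unit table equal to $\pm(2an)^{-1/2}$ on the rows $\mathsf R_j^\pm$ and zero elsewhere. Let $e_{jl}$ be the unit table equal to $\pm(2wr)^{-1/2}$ on the columns $\mathsf C_{jl}^\pm$ and zero elsewhere. The table $Jx$ is the additive projection of $(K_{ij}x_{ij})$. Taking row and column means gives

$$Jf_j=f_j+\phi\sum_lh_l(\phi f_j+e_{jl}),\qquad Je_{jl}=e_{jl}+h_l(\phi f_j+e_{jl}). \tag{A.2}$$

The vectors $z_j=f_j-\phi\sum_le_{jl}$ therefore satisfy $Jz_j=z_j$. They are orthogonal and have a common length, which is at least one.

Define $x_{jl}$ by the interpolation conditions

$$\sum_l\frac{h_l\,(x_{jl}-1\{j=i\})}{h_l+h_i}=0,\qquad i,j\le M. \tag{A.3}$$

The Cauchy matrix $(1/(h_l+h_j))$ has an inverse with entries $4h_lh_jb_lb_j/(h_l+h_j)$, where $b_l=\prod_{l'\ne l}(h_l+h_{l'})/(h_l-h_{l'})$ (Schechter, 1959). Hence

$$x_{jl}=\frac{4h_jb_lb_j}{h_l+h_j}\sum_{l'}\frac{h_{l'}}{h_{l'}+h_j},\qquad |x_{jl}|\le4MB^2.$$

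Choose $\delta$ with $\delta^2\|z_1\|^2=\frac12\log M$, and set

$$\eta^{(0)}=\delta\phi\sum_{j,l}x_{jl}e_{jl},\qquad \eta^{(i)}=\eta^{(0)}+\delta z_i .$$

*The Bayes risk on $\mathcal B$.* The Kullback–Leibler divergence of each hypothesis from $\eta^{(0)}$ is $\frac14\log M$. By Fano's inequality, every test errs with average probability at least $1-\frac14-\log2/\log M\ge\frac12$. The squared distance between any two hypotheses is $\log M$. The Bayes risk is therefore at least $\frac18\log M$.

*The oracle's bias on $\mathcal B$.* We claim that

$$\eta^{(i)}-\mathbb E\widehat\eta^{(i)}=(J+q_i\Pi_2)^{-1}q_i\Pi_2\eta^{(i)}=\delta\phi\sum_{j,l}\frac{q_i\,(x_{jl}-1\{j=i\})}{h_l+h_i}\,e_{jl}.$$

To check this, apply $J+q_i\Pi_2$ to the last expression and use (A.2). The coefficient of each $f_j$ vanishes by (A.3), and what remains is $q_i\Pi_2\eta^{(i)}$. Since $\delta^2\le M$, (3.1) and (A.1) bound the squared bias by $25M^4B^4\delta^2\phi^2\le200$.

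*The oracle's variance on $\mathcal B$.* Write $x\in\mathcal B$ as the sum of a row effect $\alpha$ and a centered column effect $\beta$. Consider the subspace, of codimension at most one, on which $\alpha$ vanishes on the unused rows. For each row block $\mathsf R_j^\pm$ use $\alpha^2\le2(\alpha+\beta)^2+2\beta^2$, with $\beta$ evaluated on $\mathsf C_{j1}^\pm$. This yields

$$\|x\|^2\le\frac{2}{\phi^2h_1}\langle x,Jx\rangle+\Big(1+\frac2{\phi^2}\Big)\|\Pi_2x\|^2\le\frac5{M^2}\langle x,(J+q_i\Pi_2)x\rangle,$$

where the last step uses $J+q_i\Pi_2\succeq h_1\Pi_2$ and (A.1).

The covariance of $\widehat\eta^{(i)}$ is at most $(J+q_i\Pi_2)^{-1}\preceq I$. By the Courant–Fischer theorem, all but one of the eigenvalues of this inverse on $\mathcal B$ are at most $5/M^2$. As $\dim\mathcal B\le3M^2$, the total variance is at most $16$.

*The component $\mathcal R$.* Here every $\widehat\eta^{(i)}$ equals least squares. Under the prior $N(0,sI)$, its excess over the Bayes risk tends to zero as $s\to\infty$.

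*The component $\mathcal C$.* Use the prior $N(0,I/q_1)$. Along an eigenvector of $J$ with eigenvalue $\lambda\ge1$, the excess of $\widehat\eta^{(i)}$ over the Bayes risk is

$$\Big(\frac{\lambda}{\lambda+q_1}-\frac{\lambda}{\lambda+q_i}\Big)^2\Big(\frac1\lambda+\frac1{q_1}\Big)\le\frac{\zeta^2\lambda}{(\lambda+q_1)q_1}.$$

The unused columns contribute at most $n$ eigenvalues, all equal to one. There are at most $2M^2w$ others. The total excess is at most

$$2\zeta^2\Big(\frac n{h_1^2}+\frac{2M^2w}{h_1}\Big)\le\frac{64M^5\zeta^2n}{k_1^2}\le64 .$$

Combining the three components gives $\frac18\log M-200-16-64$. $\square$

**Proof of Theorem 3.2.** With $K\equiv1$ the regret is at least $1/(rc)$. Indeed, $R^*=0$ on constant tables, while estimating $\langle e_0,\eta\rangle$ has minimax risk one. We may therefore assume that $\min(n,\Lambda)$ exceeds a large constant.

Let $M=\lfloor\min(n,\Lambda)^{1/10}\rfloor$. By Lemma 3.1 it suffices to satisfy (3.1) with $1+k_M\le\nu$. Note that $\nu=(2+\omega)^\Lambda\ge2^\Lambda$.

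*Case $\nu\ge n^2$.* Take $k_l=2^{l-1}n$. Since $M\le\Lambda/2$, we have $1+k_M\le2^Mn\le\nu$. Also $B\le\prod_{i\ge1}\{(2^i+1)/(2^i-1)\}^2<\infty$. Thus (3.1) follows from $M\le n^{1/10}$.

*Case $\nu<n^2$.* Take $k_1=\lfloor\min(\nu,n)/3\rfloor$, so that $k_1\ge\min(\nu,n)/4\ge\nu^{1/4}$. Put $\Omega=M^4(1+\sqrt n/k_1)$. Then

$$8\Omega\le32M^4(2+\omega)\le(2+\omega)^{2M}=\nu^{2M/\Lambda}\le k_1.$$

Let $s=\lfloor k_1/\Omega\rfloor\ge k_1/(2\Omega)$ and $k_l=k_1+(l-1)s$. We have $k_M\le2k_1\le\nu-1$. Also $\zeta\le M/\Omega\le M^{-3}k_1/\sqrt n$, which gives the second condition in (3.1). Finally $B\le(4k_1/s)^{M-1}\le(8\Omega)^{M-1}$, so

$$M^8B^4\le(8\Omega)^{4M}\le\nu^{8M^2/\Lambda}\le\nu^{1/4}\le k_1.\qquad\square$$

### A.2. Analysis of the Aggregate

Write

$$G(g)=2\langle\xi,g\rangle-\|g\|^2=\|X-\eta\|^2-\|X-g-\eta\|^2$$

for the realized gain over least squares. Let $\gamma_v=\mathbb EG(g_v)$ and $\|F\|_2^2=\mathbb E\|F(X)\|^2$. Call a basic rule $u$ *regular* at $\eta$ if the imbalance is not mild, or if $\|\Pi_iY_u\|_2^2\ge n/4$ for both $i=1,2$.

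**Lemma A.1.**

*(a) A basic rule has $\operatorname{Cov}(g_u)\preceq I$ and $\operatorname{tr}\operatorname{Cov}(g_u)\le T_u$. An auxiliary rule has $\operatorname{Cov}(g_v)\preceq4I$.*

*(b) $\sup_{u\text{ basic}}\gamma_u\ge\operatorname{tr}\Sigma-rcR^*(\eta)-4$.*

*(c) If a basic $u$ is not regular, one of its auxiliary rules $v$ has $\gamma_v\ge\gamma_u+\omega^2$ and $\|g_v-g_u\|_2\le\omega/2$.*

*Proof.* (a) Put $S=(D^{-1}+A)^{-1}$. Then $S\preceq\Sigma$, $S\preceq D$ and $X-g_u=S(JX+me_0)$. Hence $T_u=\operatorname{tr}(\Sigma-S)$ and

$$\operatorname{Cov}(g_u)=(\Sigma-S)J(\Sigma-S)\preceq\Sigma-S\preceq I.$$

As a function of the standard normal vector $J^{1/2}\xi$, the rule $g_u$ is thus $1$-Lipschitz. Consequently $Y_u$ is $\nu$-Lipschitz and (4.2) is $2$-Lipschitz.

(b) By continuity we may assume $\lambda_a,\lambda_b>0$. Take $d_i=1/(1+p_i)$. The inverse in (2.3) is $S'=(S^{-1}+p_0\Pi_0)^{-1}$. Both $S'e_0$ and the range of $S-S'$ lie in the span of $Se_0$, so some $m$ gives the two estimators the same mean. The matrices $SJ^{1/2}$ and $S'J^{1/2}$ are contractions whose difference has rank one. Their squared Frobenius norms, which are the total variances, therefore differ by at most $4$.

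(c) Suppose $\|\Pi_iY_u\|_2^2<n/4$, and let $v$ be the corresponding rule (4.2). The bound on $\|g_v-g_u\|_2$ is immediate. From (4.1),

$$\Pi_i(X-g_u)=d_i\Pi_iY_u,\qquad \Pi_iJg_u=(1-d_i)\Pi_iY_u.$$

Since $SJ=I-S(D^{-1}-I)$ and $S\preceq D$, the first identity gives

$$\mathbb E\langle J\xi,\Pi_iY_u\rangle=\operatorname{tr}(\Pi_iSJ)/d_i\ge\operatorname{rank}\Pi_i\ge n-1.$$

By the second identity,

$$\gamma_v-\gamma_u=\frac2{\nu^2}\mathbb E\langle J\xi-Jg_u,\Pi_iY_u\rangle-\|g_v-g_u\|_2^2\ge\frac{2(n-1-n/4)-n/4}{\nu^2}\ge\omega^2.\qquad\square$$

For a set $\mathcal F$ of affine functions, put $\mathcal F_\tau=\{F\in\mathcal F:\|F\|_2\le\tau\}$. Let $N(\mathcal F,\tau,\varepsilon)$ be the least number of sets of $\|\cdot\|_2$-diameter at most $\varepsilon\tau$ that cover $\mathcal F_\tau$.

**Lemma A.2.** *Let $\tau\ge1$ and $0<\varepsilon\le1$.*

*(a) For any rule $v$, the set $\mathcal F=\{g_{v'}-g_v:v'\text{ any rule}\}$ has $\log N\le C\log(n/\varepsilon)$.*

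*(b) For regular $u$, the set $\mathcal F=\{g_{u'}-g_u:u'\text{ basic}\}$ has $\log N\le C\{\Phi+\tau+\log(1/\varepsilon)\}$.*

*Proof.* A collection of $s\ge3$ real polynomials of degree at most $L$ in three variables has at most $(CLs)^3$ sign patterns in $\{-,0,+\}^s$ (Warren, 1968; Pollack and Roy, 1993).

Consider a map from a subset of $\mathbb R^3$ to a $k$-dimensional Euclidean space. Suppose its coordinates are ratios of such polynomials with a common positive denominator. Compare each coordinate with the points of a grid of mesh $\varepsilon\tau/(2\sqrt k)$. It follows that the part of the image in the ball of radius $2\tau$ is covered by

$$(CLk^{3/2}/\varepsilon)^3 \tag{A.4}$$

sets of diameter at most $\varepsilon\tau/2$.

(a) By Cramer's rule, the basic family and each of the two auxiliary families is such a map. The denominator is $\det(I+DA)>0$, and we may take $L=r+c$ and $k\le(r+c)^2$. Now use (2.1).

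(b) From (4.1),

$$(I+D'A)(g_{u'}-g_u)=(D-D')Y_u+(m-m')e_0=:F_{u'}. \tag{A.5}$$

The function $F_{u'}$ is affine in $u'$, and $\|F_{u'}\|_2\le\nu\tau$ whenever $g_{u'}-g_u\in\mathcal F_\tau$.

For $\theta\le1/2$, define the *$\theta$-cell* about $D^\circ$ by $|d_i'-d_i^\circ|\le\theta(d_i^\circ+1/\nu)$, $i=1,2$. Put $\Xi(D)=I+A^{1/2}DA^{1/2}$. Since $A\preceq\nu I$, on the cell we have

$$-\theta\,\Xi(D^\circ)\preceq\Xi(D')-\Xi(D^\circ)\preceq\theta\,\Xi(D^\circ).$$

The first $L$ terms of the Neumann series about $\Xi(D^\circ)\succeq I$ therefore approximate $\Xi(D')^{-1}$ within $2\theta^L$. Now

$$(I+D'A)^{-1}=I-D'A^{1/2}\,\Xi(D')^{-1}A^{1/2},$$

so some matrix polynomial $P(d')$ of degree at most $L$ approximates $(I+D'A)^{-1}$ within $2\nu\theta^L$.

Take $L=\lceil\log(8\nu^2/\varepsilon)/\log(1/\theta)\rceil$. Each member of $\mathcal F_\tau$ coming from the cell is then within $\varepsilon\tau/4$ of $P(d')F_{u'}$. The latter is a polynomial of degree at most $L+1$ in $u'$. Its values lie in the span of its at most $(L+2)^3$ coefficients. By (A.4), the logarithmic covering number for one cell is at most

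$$C\Big\{\log\Big(2+\frac{\log\nu}{\log(1/\theta)}\Big)+\log\frac1\varepsilon\Big\}. \tag{A.6}$$

Suppose the imbalance is not mild. Cover $(0,1]^2$ by $C\log^2(2\nu)$ cells with $\theta=1/2$. Together with (a), this gives

$$\log N\le C\big[\min\{\log n,\log(2+\log\nu)\}+\log(1/\varepsilon)\big].$$

The minimum is at most $C\Phi$. This is clear for $n<n_0$. Otherwise $\omega<16\log^2n$, which forces $\nu\ge n^{1/3}$ and $\Lambda\ge\sqrt{\log\nu}$.

Suppose the imbalance is mild. For $\tau\ge\log n$, use (a). For $\tau<\log n$, apply $\Pi_i$ to (A.5) and use regularity to get

$$|d_i-d_i'|\sqrt n/2\le(1+\nu d_i')\tau .$$

Since $2\tau/\omega\le\omega^{-1/2}/2$, all of $\mathcal F_\tau$ comes from the single $\omega^{-1/2}$-cell about $D$. The claim follows from (A.6), because $\log(2+\omega)\le2\log\omega$ and $\Lambda\le n$ here. $\square$

The next lemma follows the chaining and slicing scheme of Bellec and Yang (2019).

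**Lemma A.3.** *Let $\mathcal F$ be a set of affine functions with $\operatorname{Cov}(F)\preceq16I$. Suppose that $\log N(\mathcal F,\tau,\varepsilon)\le C_1\{H+\tau+\log(1/\varepsilon)\}$ for all $\tau\ge1$ and $0<\varepsilon\le1$, where $H\ge1$. Put*

$$\Delta(F)=2\mathbb E\langle\xi,F\rangle-2\langle\xi,F\rangle-\|F\|^2/4 .$$

*Then $\mathbb P(\sup_{\mathcal F}\Delta>x)\le Ce^{-\kappa x}$ for $x\ge CH$, with constants depending only on $C_1$.*

*Proof.* Write $\xi=\Sigma^{1/2}z$ and $F=f+\Gamma z$, so that $\|\Gamma\|\le4$ and $\|F\|_2^2=\|f\|^2+\|\Gamma\|_{\rm F}^2$. The centered variable $\bar\Delta(F)=\Delta(F)+\|F\|_2^2/4$ equals $-\langle\ell,z\rangle-(z^\top\Theta z-\operatorname{tr}\Theta)$, where

$$\ell=2\Sigma^{1/2}f+\tfrac12\Gamma^\top f,\qquad \Theta=2\Sigma^{1/2}\Gamma+\tfrac14\Gamma^\top\Gamma .$$

By the Gaussian tail and Hanson–Wright inequalities, such a variable exceeds $C\{(\|\ell\|+\|\Theta\|_{\rm F})\sqrt y+\|\Theta\|y\}$ in absolute value with probability at most $4e^{-y}$.

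On $\mathcal F_\tau$ we have $\|\ell\|+\|\Theta\|_{\rm F}\le C\tau$ and $\|\Theta\|\le C$. For two members at distance $d$, we have $\|\ell-\ell'\|\le C\tau d$ and $\|\Theta-\Theta'\|_{\rm F}\le Cd$.

Take nets of $\mathcal F_\tau$ with mesh $2^{-j}$, $j\ge0$. Their logarithmic sizes are at most $C(H+\tau+j)$. Let $y\ge H+\tau$. A union bound over the first net and over the links between successive nets gives, with probability at least $1-Ce^{-y}$,

$$\sup_{\mathcal F_\tau}|\bar\Delta|\le C\sum_{j\ge0}2^{-j}\big(\tau\sqrt{y+j}+y+j\big)\le C(\tau\sqrt y+y).$$

When $\tau^2\ge CH$ we may take $y=\kappa\tau^2$, with $\kappa$ small enough that this bound is at most $\tau^2/16$.

Apply this for every $\tau=2^i\sqrt x$, $i\ge0$. Outside an event of probability $Ce^{-\kappa x}$, we obtain $\Delta\le x/16$ on $\mathcal F_{\sqrt x}$ and $\Delta\le0$ on each subsequent shell $\mathcal F_\tau\setminus\mathcal F_{\tau/2}$. $\square$

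**Lemma A.4.** *The following hold for every $\eta$.*

*(a) Let $u$ be basic, and let $\chi(X)\in[0,1]$ have $p=\mathbb E(1-\chi)\le1/2$. Then*

$$\mathbb E[\chi G(\widehat g)]\ge(1-p)\gamma_u-C\sqrt p\,\|g_u\|_2-C\Phi .$$

*(b) $G(\widehat g)\ge V/4-U$ for a random variable $U\ge0$ with $\mathbb EU^2\le C\Phi^2$.*

*Proof.* Put $Z_v=2T_v-2\langle\xi,g_v\rangle$ and

$$W_v=\Big[\sup_{v'}\{\Delta(g_{v'}-g_v)-\pi_{v'}\}\Big]_+ .$$

Strong convexity gives $\psi_X(y)\ge V+\frac12\|y-\widehat g\|^2$. Substituting $y=2\xi-h$ and expanding, we get for every $h\in\mathcal A$

$$G(\widehat g)\ge V-\tfrac12\|\widehat g-h\|^2-\sup_{v'}\big\{Z_{v'}-\pi_{v'}-\tfrac12\|g_{v'}-h\|^2\big\}.$$

First take $h=g_v$, and bound $V$ below by the term $v$ in (4.3). Next take $h=\widehat g/2$, and use (4.4) together with $\frac12\|g-h\|^2\ge\frac14\|g\|^2-\frac12\|h\|^2$. The two choices give

$$G(\widehat g)\ge G(g_v)-\pi_v-W_v,\qquad G(\widehat g)\ge V/2-W_o. \tag{A.7}$$

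By Lemmas A.2(a) and A.3, for every rule $v$,

$$\mathbb P\Big(\sup_{v'}\Delta(g_{v'}-g_v)>x\Big)\le Ce^{-\kappa x},\qquad x\ge C\log n. \tag{A.8}$$

The constants here do not involve $n_0$. For regular $u$ we have $\mathbb EW_u^2\le C\Phi^2$. The basic rules in the supremum are handled by Lemmas A.2(b) and A.3. The auxiliary rules are handled by (A.8), since their penalty $\omega$ exceeds $C\log n$ when $n_0$ is large.

(a) The gain $G(g_v)$ is a quadratic polynomial in $z$. The coefficient bounds in the previous proof show in the same way that its standard deviation is at most $C\|g_v\|_2$. Also $\operatorname{Var}\chi\le p$. So (A.7) gives

$$\mathbb E[\chi G(\widehat g)]\ge(1-p)\gamma_v-C\sqrt p\,\|g_v\|_2-\pi_v-\mathbb EW_v .$$

If $u$ is regular, take $v=u$. Otherwise take $v$ from Lemma A.1(c). Its extra gain is at least $\omega^2/2$, which exceeds the extra cost $C(\omega+\log n)$ when $n_0$ is large.

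(b) Take $U=(W_o-V/4)_+$. If $o$ is regular, the claim follows from (A.7). Otherwise Lemma A.1(c) provides $v$ with $2T_v\ge\omega^2$ and $\|g_v\|_2\le\omega/2$. By Gaussian concentration, $\|g_v\|\le2\omega/3$ except with probability $e^{-\kappa\omega^2}$. When this holds,

$$V\ge2T_v-\omega-\|g_v\|^2\ge\omega^2/2.$$

Hence, by (A.8),

$$\mathbb EU^2\le\mathbb E(W_o-\omega^2/8)_+^2+(\mathbb EW_o^4)^{1/2}e^{-\kappa\omega^2/2}\le C.\qquad\square$$

### A.3. Proof of Theorem 5.1

By Lemma A.1(b), it suffices to show that $\mathbb EG(g^*)\ge0$ and that $\mathbb EG(g^*)\ge\gamma_u-Ct$ for every basic $u$. If all basic rules have $T_u<t$, both statements hold for $g^*=0$, because $\gamma_u\le2T_u$. Assume otherwise. The constants below do not depend on $C_*$.

*Step 1: a pointwise inequality.* Because $m$ is unrestricted, $\rho(sx)=s\rho(x)$ for $s>0$. By Lemma A.1(a), the map $z\mapsto\rho(x+\Sigma^{1/2}z)$ is $1$-Lipschitz. In particular $\|\Sigma\nabla\rho\|\le1$ almost everywhere.

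Suppose $\rho(x)\le1/4$. Then some basic $u$ has $T_u\ge t$ and $\|g_u(x)\|^2\le T_u/4$. At the parameter value $\eta=x$, this rule has

$$\gamma_u=2T_u-\|g_u(x)\|^2-\operatorname{tr}\operatorname{Cov}(g_u)\ge3t/4.$$

Differentiating the Gaussian density gives $\operatorname{div}(\Sigma\widetilde g)(x)=\mathbb E\langle\xi,\widehat g(x+\xi)\rangle$. Jensen's inequality and Lemma A.4(a) with $\chi=1$ now give, for large $C_*$,

$$2\operatorname{div}(\Sigma\widetilde g)(x)-\|\widetilde g(x)\|^2\ge\mathbb E_{\eta=x}G(\widehat g)\ge t/2.$$

For $j\ge1$, the function $\chi_j$ vanishes unless $2^{j-2}\le\rho\le2^{j+1}$. Rescaling the last display therefore shows that

$$2\operatorname{div}(\Sigma\widetilde g_j)-2\|\widetilde g_j\|^2\ge4^{-j-4}t\qquad\text{wherever }\chi_j\ne0. \tag{A.9}$$

*Step 2: localization.* This step is modeled on the IMS localization formula for Schrödinger operators (Cycon et al., 1987). For $j\ge1$, the field $\chi_j^2\widetilde g_j$ is bounded and Lipschitz. Stein's identity gives

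$$\begin{aligned}\mathbb E[\chi_j^2G(\widetilde g_j)]&=\mathbb E\big[\chi_j^2\{2\operatorname{div}(\Sigma\widetilde g_j)-\|\widetilde g_j\|^2\}+4\chi_j\langle\Sigma\nabla\chi_j,\widetilde g_j\rangle\big]\\&\ge\mathbb E\big[4^{-j-4}t\,\chi_j^2-4\|\Sigma\nabla\chi_j\|^2\big],\end{aligned}$$

where we used (A.9) and $4ab\le a^2+4b^2$.

We also have $\sum_{j\ge1}\|\Sigma\nabla\chi_j\|^2\le C(1+\rho)^{-2}$. Since $G$ is concave, summing over $j$ yields

$$\mathbb EG(g^*)\ge\mathbb E[\chi_0^2G(\widehat g)]+\mathbb E\,\frac{\kappa t(1-\chi_0^2)-C}{(1+\rho)^2}. \tag{A.10}$$

*Step 3: minimaxity.* Where $\chi_0\ne0$ we have $\rho<\sqrt3$. So some basic $u$ has $T_u\ge t$ and $\|g_u\|^2\le3T_u$. Average the terms $o$ and $u$ in (4.3) with weights $5/6$ and $1/6$, and minimize over $y$. This gives

$$V\ge\tfrac13T_u-\tfrac7{72}\|g_u\|^2\ge t/24.$$

By Lemma A.4(b) and the Cauchy–Schwarz inequality,

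$$\mathbb E[\chi_0^2G(\widehat g)]\ge\frac t{96}\mathbb E\chi_0^2-C\Phi\,\mathbb P(\rho\le2)^{1/2}.$$

Let $\bar\rho$ be a median of $\rho(X)$. Gaussian concentration gives

$$\mathbb P(\rho\le2)^{1/2}\le e^{-(\bar\rho-2)_+^2/4}\le C(1+\bar\rho)^{-2}\le2C\,\mathbb E(1+\rho)^{-2}.$$

Substituting in (A.10),

$$\mathbb EG(g^*)\ge(\kappa t-C\Phi)\,\mathbb E(1+\rho)^{-2},$$

which is positive for large $C_*$. This proves (a).

*Step 4: regret.* If $\gamma_u\le2t$, the required bound follows from (a). Otherwise $T_u\ge t$ and $\|g_u\|_2^2\le2T_u$. Since $1.5>\sqrt2$, Gaussian concentration gives

$$p:=\mathbb E(1-\chi_0^2)\le\mathbb P\big(\|g_u\|>1.5\sqrt{T_u}\big)\le e^{-\kappa T_u}\le1/2.$$

Apply Lemma A.4(a) with $\chi=\chi_0^2$ in (A.10). We obtain

$$\mathbb EG(g^*)\ge\gamma_u-2pT_u-C\sqrt{pT_u}-C\Phi\ge\gamma_u-C\Phi .$$

This proves (b). $\square$
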